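\documentclass[preprint,12pt]{elsarticle}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\setlim}{\operatornamewithlimits{setlim}}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\est}{\hat{\theta}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\begin{document}
\begin{frontmatter}
\title{Invariant estimators, an axiomatic classification, and Wallace-Freeman without a loss function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all point estimators that satisfy six axioms of inference, each of which is a statement about the estimates alone. We do not assume that the estimator derives from a loss function, that it is Bayesian, or that it optimises anything. The solutions are exactly the maximisers of
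$\log f(x|\theta)+\beta\log\bigl(h(\theta)/\sqrt{|I_\theta|}\bigr)-k_M$,
where $h$ is the prior, $I_\theta$ is the Fisher information, $\beta$ is a constant and $k_M$ depends only on the dimension of the model. Maximum Likelihood and Akaike's criterion lie at $\beta=0$, and the Wallace-Freeman message length lies at $\beta=1$.

Replacing one axiom by coherence under Bayesian updating leaves only $\beta=1$. In any fixed dimension this characterises the Wallace-Freeman estimator among all estimators. We also show that no estimator satisfying the axioms can be consistent both for nested hypotheses and for normal mixtures.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An estimation problem consists of a parameter space $\Theta$, a prior density $h$ on it, and likelihoods $f(x|\theta)$. An estimator is a rule which, given a problem and an observation $x$, names a value of $\theta$. Many such rules are in use, and one would like to know whether a few principles of inference suffice to choose among them.

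Brand \cite{Brand2018} gave an answer within one class of rules. His \emph{risk-averse} estimators are limits of Bayes estimators whose gain concentrates on a shrinking neighbourhood of the truth, as measured by a loss function. He showed that if this loss function is well behaved and obeys four invariance axioms, the estimator is Maximum A Posteriori (MAP) on discrete problems, and on continuous ones is the Wallace-Freeman (WF) estimator
\[
\est_{\text{WF}}(x)\defeq\argmax_\theta\frac{h(\theta)f(x|\theta)}{\sqrt{|I_\theta|}}.
\]
Here $|I_\theta|$ is the determinant of the Fisher information. A later treatment \cite{Brand2024} also places its axioms on a loss function. The formula was first derived in Minimum Message Length (MML) theory \cite{WF1987,Wallace2005}, and has also been obtained as the mode of the posterior relative to the Jeffreys measure \cite{Jermyn2005,DM2007}.

In all these derivations the form of the estimator is chosen at the outset. Brand notes that this matters \cite[Section 6.3.2]{Brand2018}: Maximum Likelihood (ML) and some penalised versions of it have every invariance he asks for, and are excluded only because of the loss functions behind them. This leaves open which estimators are invariant, and whether anything in its observable behaviour sets WF apart. It also leaves out the choice between models of different dimensions, which is the main use of MML. Indeed, once some parameter value has positive probability, a risk-averse estimator returns such a value whatever the data \cite[Theorem 1]{Brand2018}.

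In this paper an estimator is an arbitrary rule, and all axioms concern its output. We ask for invariance to reparameterisation, to sufficient statistics and to the removal of irrelevant alternatives, for continuity in the set of alternatives, and for consistency when estimating a normal mean. We also ask that it should not matter whether the sample size was fixed or was decided by a coin toss. We prove that the estimators with these six properties are exactly
\begin{equation}\label{Eq:family}
\est_{\beta,k}(x)\defeq\argmax_{\theta}\left[\log f(x|\theta)+\beta\log\frac{h(\theta)}{\sqrt{|I_\theta|}}-k_{M(\theta)}\right],
\end{equation}
where $M(\theta)$ is the dimension of the model containing $\theta$, and the real constants $\beta$ and $k=(k_M)$ are the same for all problems.

For $\beta=0$ this is ML with a penalty on dimension, and $k_M=M$ gives Akaike's criterion \cite{Akaike1974}. For $\beta=1$ and $k_M=\frac M2(1+\log\kappa_M)$, where $\kappa_M$ is the lattice quantisation constant, the bracket is the negative of the Wallace-Freeman message length \cite{WF1987,Wallace2005}.

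If the coin-toss axiom is replaced by the requirement that a posterior may serve as the prior for the next observation, exactly the estimators with $\beta=1$ remain. In a fixed dimension, which is the setting of \cite{Brand2018}, WF is then the only solution. Across dimensions one recovers the whole message length, including its $\frac M2\log n$ penalty on $n$ observations, apart from the values of the constants $k_M$. Neither theorem has an axiom that mentions Fisher information, a divergence or a code.

The classification has two further consequences. Dowe conjectured that only MML-like estimators are both invariant and consistent on the Neyman-Scott problem \cite{DBOW1998}. This is false in general \cite{BrandRKL}, but we show that under a uniform prior it is true of the estimators satisfying our axioms. We also prove an impossibility theorem: on singular models such as mixtures, the axioms conflict with consistency.

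The closest result we know outside MML is that of Gilboa and Schmeidler \cite{GS2010}. They axiomatise rankings of theories by log-likelihood plus a number attached to each theory, and leave that number arbitrary. Here its form is the main conclusion. Our proof borrows three ideas. The passage from choices to an ordering follows Arrow \cite{Arrow1959}. The gluing of many small problems into one resembles the proof of the nonlinear Peetre theorem \cite{Slovak1988}. The use of the central limit theorem to isolate Fisher information is due to Dowty \cite{Dowty2018}, who proved in this way a version of Chentsov's theorem on invariant metrics \cite{Chentsov1982}. Dowty starts from a metric and assumes a continuity property for it. We start with no local object at all, and most of the work lies in constructing one and proving that it is continuous.

\section{Background}

\subsection{Estimation problems}\label{S:problems}

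Fix a set $\mathcal D$ of permitted dimensions, consisting of non-negative integers of which at least one is positive. The main cases are $\mathcal D=\{M\}$ and $\mathcal D=\{0,1,2,\ldots\}$.

A \emph{block} is a nonempty compact subset of $\R^M$, $M\in\mathcal D$, that is the closure of its interior. A block of dimension $0$ is a single point, which we give measure $1$. A \emph{parameter space} $\Theta$ is a finite disjoint union of blocks. Distance is $\min(1,|\theta-\theta'|)$ within a block and $1$ between blocks. We call $\Theta$ \emph{pure} if its blocks all have the same dimension. A \emph{subspace} is a nonempty subset whose intersection with each block is either empty or a block in the same $\R^M$.

\begin{defi}\label{D:experiment}
An \emph{experiment} $E$ on $\Theta$ consists of a Borel set $X\subseteq\R^N$, a $\sigma$-finite measure $\nu$ on $X$, and distributions $P_\theta$ with Borel densities $f(x|\theta)>0$ that are continuous in $\theta$ for every $x$. We require that on each block the map $\theta\mapsto\psi_\theta=\sqrt{f(\cdot|\theta)}\in L^2(\nu)$ satisfies
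\begin{equation}\label{Eq:C1}
\|\psi_{\theta'}-\psi_\theta-(\theta'-\theta)\cdot D_\theta\|=o(|\theta'-\theta|)\quad\text{uniformly},
\end{equation}
where $D_\theta\in L^2(\nu)^M$ is continuous in $\theta$ and has linearly independent components.
\end{defi}

Condition \eqref{Eq:C1} is the usual one for a regular parametric model \cite{BKRW1993}. The \emph{score} is $s_\theta=2D_\theta/\psi_\theta$. Its law under $P_\theta$, denoted $\mu_\theta$, has mean zero, and its covariance is the nonsingular matrix $I_\theta$. In dimension $0$ we put $|I_\theta|=1$.

A \emph{problem} is a pair $(h,E)$, where the prior density $h$ is positive and continuous on $\Theta$. We omit normalising constants of priors, so that $h_x\defeq hf(x|\cdot)$ denotes the posterior.

We write $E^n$ for $n$ independent observations from $E$. We write $E^*$ for the experiment in which a fair coin decides between one observation and two. Formally its outcomes are $(x,0,0)$ and $(x,y,1)$ in $\R^{2N+1}$, which we abbreviate to $x$ and $(x,y)$. Their densities are $\frac12f(x|\theta)$ and $\frac12f(x|\theta)f(y|\theta)$. The Fisher information is $nI_\theta$ for $E^n$ and $\frac32I_\theta$ for $E^*$.

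\subsection{Set-valued estimators}

An \emph{estimator} assigns to every problem $(h,E)$ and every $x\in X$ a nonempty set $\est(h,E;x)\subseteq\Theta$. Nothing else is assumed, not even measurability. Sets are allowed because symmetric problems make ties unavoidable. For a subspace $K$, we write $\est_K(h,E;x)$ for the estimate obtained after restricting $h$ and $E$ to $K$. As in \cite{Brand2018}, $\setlim_n B_n$ is the set of all limits of sequences $\omega_i\in B_{n_i}$ with $n_i\to\infty$.

\subsection{Measure-theoretic facts}

An \emph{isomorphism} between two experiments on $\Theta$ is a Borel bijection, between subsets of full measure of their observation spaces, that carries $P_\theta$ to $P'_\theta$ for every $\theta$. An \emph{automorphism} of $[0,1]$ is a Borel bijection between subsets of full measure that preserves Lebesgue null sets in both directions. Automorphisms that agree almost everywhere are identified. Let $W_2$ be the quadratic Wasserstein distance. We use the following facts.

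\begin{enumerate}[label=(F\arabic*)]
\item Any two atomless Borel probability measures on Euclidean spaces are carried to each other by a Borel bijection \cite[Theorem 17.41]{Kechris1995}.
\item If $U$ and $V$ are square-integrable random vectors on two such spaces and $\epsilon>0$, there is a measure-preserving Borel bijection $T$, between sets of full measure, with $\|U\circ T^{-1}-V\|_2\le W_2(\text{law}\,U,\text{law}\,V)+\epsilon$. For $U$ and $V$ with finitely many values, split their level sets according to an optimal coupling and apply (F1) to the parts. The general case follows by approximation.
\item Every automorphism of $[0,1]$ is a product of at most three automorphisms $T$ with $T^2=\text{id}$. This is Ryzhikov's theorem on complete Boolean algebras \cite{Ryzhikov1993}, applied to the Lebesgue measure algebra. See also \cite[Section 382]{Fremlin}.
\item Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments \cite[Theorem 6.9]{Villani2009}.
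\end{enumerate}

\section{The axioms}\label{S:axioms}

Each axiom is imposed on all problems and all observations, except where stated.

\begin{description}[style=unboxed]
\item[Axiom 1: Invariance to Representation of Parameter Space (IRP)]\ \newline
Let $F:\Theta\to\Theta'$ be a bijection that agrees near each point with a $C^1$ diffeomorphism between open sets. If $F$ transforms the problem $(h,E)$ into the problem $(h',E')$, then $\est(h',E';x)=F(\est(h,E;x))$.

\item[Axiom 2: Invariance to Sufficient Statistics (ISS)]\ \newline
Call a Borel map $T:X\to X'$ \emph{sufficient} from $E$ to $E'$ if it carries each $P_\theta$ to $P'_\theta$ and there is a function $c$ with $f(x|\theta)=c(x)f'(T(x)|\theta)$ for all $x$ and $\theta$. For every such map, $\est(h,E;x)=\est(h,E';T(x))$.

\item[Axiom 3: Invariance to Irrelevant Alternatives (IIA)]\ \newline
If a subspace $K$ meets $\est(h,E;x)$, then $\est_K(h,E;x)=\est(h,E;x)\cap K$.

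\item[Axiom 4: Continuity in the Parameter Set (CPS)]\ \newline
If subspaces $K_n$ converge to a subspace $K$ in Hausdorff distance, then
\[
\setlim_{n\to\infty}\est_{K_n}(h,E;x)\subseteq\est_K(h,E;x).
\]

\item[Axiom 5: Consistency on Normal Problems (CNP)]\ \newline
Call a problem \emph{normal} if $h$ is constant and $P_\theta=N(m(\theta),\text{Id})$, where $m$ is injective on $\Theta$ and affine on each block. In a normal problem, for every $\theta$ and every neighbourhood $B$ of $\theta$, we have $\est(h,E^n;x_1,\ldots,x_n)\subseteq B$ outside an event whose $P_\theta^n$-probability tends to $0$.

\item[Axiom 6: Invariance to Sample-size Randomisation (ISR)]\ \newline
If $\Theta$ is pure, then
\[
\est(h,E^*;x)=\est(h,E;x)\quad\text{and}\quad\est(h,E^*;(x,y))=\est(h,E^2;(x,y)).
\]
\end{description}

None of these requires the estimator to use the prior. The following Bayesian alternative to Axiom 6 does.

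\begin{description}[style=unboxed]
\item[Axiom 6$'$: Invariance to Sequential Updating (ISU)]\ \newline
We have $\est(h_x,E;y)=\est(h_y,E;x)$. If $\Theta$ is pure, both equal $\est(h,E^2;(x,y))$.
\end{description}

Axioms 1--3 are the counterparts for estimators of the axioms that \cite{Brand2018} imposes on loss functions. ISS covers both a change of representation of the observation and the addition of superfluous information. IIA is Nash's axiom \cite{Nash1950} in Arrow's set-valued form \cite{Arrow1959}: discarding hypotheses that were not chosen does not change the choice. CPS is the continuity condition familiar from bargaining theory \cite{PW1991}. It keeps the likelihoods and the observation fixed, so it presupposes no notion of distance between models. ISR is a weak case of Cox's conditionality principle \cite{Cox1958}, in which the coin chooses only how often one experiment is repeated. The restriction to pure spaces is vacuous when $\mathcal D=\{M\}$, and we return to it in Section~\ref{S:beta}.

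As in social choice theory, the breadth of the domain is itself an assumption. Our proofs use priors that are merely continuous, blocks with infinitely many components, and problems in which distinct parameters have the same distribution, as happens with nested models. We make no claim about estimators defined only on narrower classes, such as the smooth identifiable problems of \cite{Brand2018}.

\section{The classification}

\subsection{The main theorems}

\begin{thm}\label{T:main}
An estimator satisfies IRP, ISS, IIA, CPS, CNP and ISR if and only if it equals $\est_{\beta,k}$ for some real $\beta$ and some real $(k_M)_{M\in\mathcal D}$.
\end{thm}

\begin{thm}\label{T:WF}
An estimator satisfies IRP, ISS, IIA, CPS, CNP and ISU if and only if it equals $\est_{1,k}$ for some real $(k_M)_{M\in\mathcal D}$. In particular, it equals MAP on every finite parameter space and WF on every pure one. If $\mathcal D=\{M\}$, then WF is the only estimator satisfying these axioms.
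\end{thm}

That these estimators satisfy the axioms is checked in Section~\ref{S:feasibility}. The other direction takes six lemmas, throughout which Axioms 1--4 are assumed. The first separates the observed likelihood from the experiment. The next three show that the estimator maximises a continuous local criterion. The last two identify the criterion.

A \emph{piece} is a triple $a=(h,\ell,E)$, where $E$ is an experiment on a parameter space $\Theta_a$, and $h$ and $\ell$ are positive continuous functions on $\Theta_a$. The function $\ell$ stands for the observed likelihood. Neither $h$ nor $\ell$ is normalised. Under a reparameterisation, $h$ transforms as a density and $\ell$ as a function. The restriction of $a$ to a subspace $K$ is written $a|K$.

\begin{lemma}\label{L:choice}
There is a map $C$ that assigns to each piece $a$ a nonempty closed set $C(a)\subseteq\Theta_a$, with the following properties.
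\begin{enumerate}[label=(\alph*)]
\item $\est(h,E;x)=C(h,f(x|\cdot),E)$.
\item $C(a)$ does not change if $h$ or $\ell$ is multiplied by a positive constant, if $E$ is replaced by an isomorphic experiment, or if an independent uniform variable is appended to the observation.
\item $C$ satisfies IRP, IIA and CPS.
\end{enumerate}
If ISR or ISU holds, $C$ can be chosen so that also
\begin{enumerate}[label=(\alph*),start=4]
\item $C(h,\ell,E^2)=C(h,\ell,E)$ on pure spaces.
\end{enumerate}
Under ISU it can moreover be chosen to depend on $h$ and $\ell$ only through $h\ell$.
\end{lemma}

\begin{proof}
Let $T$ be an isomorphism from $E$ to $E'$. For a suitable $c$, the identity $f(x|\theta)=c(x)f'(T(x)|\theta)$ holds on one set $X_0$ of full measure for a countable dense set of $\theta$, and so by continuity for all $\theta$. The restriction of $E$ to $X_0$ therefore has sufficient maps to both $E$ and $E'$. Discarding an independent uniform variable is also sufficient. For the last two claims of (b) it is thus enough that $C$ be invariant under sufficient maps. Closedness will follow from CPS applied to a constant sequence.

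Suppose first that ISU holds. Define
\[
C(h,\ell,E)=\est\bigl(h\ell/f(x|\cdot),E;x\bigr).
\]
Apply ISU to the prior $h\ell/(f(x|\cdot)f(y|\cdot))$. Its first part shows that this definition does not depend on $x$, and its second part gives (d). Properties (a)--(c) follow directly from the definition and Axioms 1--4.

In the general case, let $E_\ell$ be $E$ with one more outcome $o$, of $\nu$-measure zero, for which $f(o|\cdot)=\ell$. Define $C(h,\ell,E)=\est(h,E_\ell;o)$. By ISS it does not matter how the enlarged observation space is embedded in a Euclidean space. If $\ell=f(x|\cdot)$, the map that sends $o$ to $x$ and fixes all other outcomes is sufficient, which gives (a). A constant factor in $\ell$ is absorbed into $c(o)$, and every sufficient map extends by $o\mapsto o$, which gives (b). Property (c) is inherited from $\est$.

Finally, assume ISR. Let $F$ be $E$ with two null outcomes $o$ and $o'$ added, whose likelihoods are $\ell$ and $1$. In $F^*$ both $o$ and $(o,o')$ have likelihood $\ell/2$. So (a), (b) and ISR give
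\[
C(h,\ell,E)=\est(h,F;o)=C(h,\ell,F^*)=\est(h,F^2;(o,o'))=C(h,\ell,E^2).\qedhere
\]
\end{proof}

The second construction uses the convention that the densities are part of a problem and that the axioms hold at every outcome, including added outcomes of probability zero. Theorem~\ref{T:WF} needs only the first construction, which adds no outcomes.

Call a piece \emph{atomless} if its distributions $P_\theta$ have no atoms, and \emph{standard} if $X=[0,1]$ and $\nu$ is Lebesgue measure. By (F1), every atomless piece is isomorphic to a standard one. Two standard pieces $a$ and $b$ combine into a standard piece $a\sqcup b$ on the disjoint union $\Theta_a\sqcup\Theta_b$.

The choice made in $a\sqcup b$ might conceivably depend on how the distributions in $a$ are related to those in $b$, for example on divergences between them. The next lemma shows that it does not.

\begin{lemma}\label{L:rank}
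Each atomless piece $a$ can be given a \emph{rank} $v(a)$ in a totally ordered set, so that the following hold.
\begin{enumerate}[label=(\alph*)]
\item For standard pieces, $v(a)\ge v(b)$ if and only if $C(a\sqcup b)$ meets $\Theta_a$.
\item The rank is invariant under isomorphism and under reparameterisation.
\item For a subspace $K$ we have $v(a|K)\le v(a)$, with equality if and only if $K$ meets $C(a)$. Hence $v(a|K\cup K')=\max(v(a|K),v(a|K'))$.
\item Let subspaces $K_n$ converge to a subspace $K$, and let $r$ be a rank. If $v(a|K_n)\le r$ for all $n$, then $v(a|K)\le r$. The same holds with $\ge$ in place of $\le$.
\end{enumerate}
\end{lemma}

\begin{proof}
For standard pieces, write $a\succeq b$ if $C(a\sqcup b)$ meets $\Theta_a$. By IRP the order of the blocks is immaterial, so any two pieces are comparable. Suppose $a\succeq b\succeq c$, and let $A=C(a\sqcup b\sqcup c)$. If $A$ meets $\Theta_c$, then IIA applied to $b\sqcup c$ shows that it meets $\Theta_b$. In the same way, if it meets $\Theta_b$ then it meets $\Theta_a$. So $A$ meets $\Theta_a$, and IIA gives $a\succeq c$. The relation is therefore transitive. Let $v(a)$ be the equivalence class of $a$. This gives (a).

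For an automorphism $T$ of $[0,1]$, let $Ta$ be the standard piece obtained by pushing every $P_\theta$ forward by $T$. Suppose $T^2=\text{id}$. Then $T$ is an isomorphism from $a\sqcup Ta$ to $Ta\sqcup a$, so $a\succeq Ta$ if and only if $Ta\succeq a$. Hence $v(Ta)=v(a)$. By (F3) the same holds for every automorphism. Isomorphic standard pieces thus have equal ranks, and $v$ extends to all atomless pieces. For the remaining claims we may assume that $a$ is standard.

The set $C(a\sqcup a)$ is invariant under exchanging the two copies of $\Theta_a$, so it meets both. If $a'$ is a reparameterisation of $a$, then $a\sqcup a'$ is a reparameterisation of $a\sqcup a$, and (b) follows. By IIA, $C(a\sqcup a)=C(a)\sqcup C(a)$, and by IIA again,
\[
C(a\sqcup(a|K))=C(a)\sqcup(C(a)\cap K).
\]
This is the first claim of (c). The second follows because $C(a|K\cup K')$ meets $K$ or $K'$.

For (d), let $c$ be a standard piece of rank $r$. If $C((a|K_n)\sqcup c)$ meets $\Theta_c$ for every $n$, then by compactness and CPS so does $C((a|K)\sqcup c)$. The same argument applies with $\Theta_a$ in place of $\Theta_c$.
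\end{proof}

The \emph{type} of a point $\theta$ in a piece $a$ is
\[
\tau(a,\theta)\defeq(h(\theta),\ell(\theta),\mu_\theta).
\]
Let $\mathcal T_M$ be the set of all types that occur in dimension $M$. The distance between $(p,l,\mu)$ and $(p',l',\mu')$ is $|p-p'|+|l-l'|+W_2(\mu,\mu')$. Types are not changed by isomorphisms or by appending an independent variable, so every type occurs in a standard piece.

The type is continuous in $\theta$. Indeed, if $\theta_n\to\theta$, then $f(\cdot|\theta_n)\to f(\cdot|\theta)$ in $L^1$, and every subsequence has a further subsequence along which $s_{\theta_n}\to s_\theta$ almost everywhere. So $\mu_{\theta_n}\to\mu_\theta$ weakly. Since also $I_{\theta_n}\to I_\theta$, (F4) applies.

A \emph{ball} is a standard piece whose parameter space is one closed Euclidean ball. A sequence of balls $d_i$ \emph{tends to} a type $\tau$ if $\tau(d_i,\theta)\to\tau$ uniformly over $\theta\in\Theta_{d_i}$. The next lemma is the central step. It turns continuity in the parameter set into continuity in the model, by placing a whole sequence of models inside a single one.

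\begin{lemma}\label{L:glue}
Let $M\ge1$, let $(a_n)$ and $(b_n)$ be sequences of balls that tend to the same type $\tau\in\mathcal T_M$, and let $r<r'$ be ranks. Then it is impossible that $v(a_n)\le r$ and $v(b_n)\ge r'$ for all $n$.
\end{lemma}

\begin{proof}
Assume otherwise. Choose a standard piece, the \emph{host}, in which a point has type $\tau$, and translate this point to $0$. Let $f$, $\psi$ and $D$ refer to the host. In the block containing $0$, choose points $\eta_i$ with $0<|\eta_{i+1}|\le|\eta_i|/4$.

Let $d_1,d_2,\ldots$ be the sequence $a_1,b_1,a_2,b_2,\ldots$, and let $f^i$, $\psi^i$ and $D^i$ refer to $d_i$. We modify each $d_i$ in three ways. By Lemma~\ref{L:rank}, none of them changes its rank.

First, translate $d_i$ so that $\eta_i\in C(d_i)$.

Second, the score laws of $d_i$ and of the host at $\eta_i$ have the same $W_2$-limit. By (F2) we can apply an automorphism to $d_i$ after which its distribution at $\eta_i$ is that of the host, and the mean square difference between the two scores there tends to $0$. Thus
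\begin{equation}\label{Eq:match}
\psi^i_{\eta_i}=\psi_{\eta_i}\qquad\text{and}\qquad\|D^i_{\eta_i}-D_{\eta_i}\|\to0.
\end{equation}

Third, restrict $d_i$ to a closed ball $B_i$ containing $\eta_i$, of diameter at most $|\eta_i|/(4i)$. By continuity we can take $B_i$ so small that $\|D^i_\theta-D^i_{\eta_i}\|\le1/i$ on $B_i$, and that
\begin{equation}\label{Eq:pointwise}
\sup_{\theta\in B_i}|f^i(x|\theta)-f^i(x|\eta_i)|\le1/i
\end{equation}
for all $x$ outside a set of measure at most $2^{-i}$.

The $B_i$ are disjoint, and $K=\{0\}\cup\bigcup_iB_i$ is a block. Let $g$ agree with $d_i$ on $B_i$ and with the host at $0$. We check that $g$ is a piece.

Its functions $h$ and $\ell$ are continuous at $0$ because the $d_i$ tend to $\tau$. Its $D^g$ is continuous at $0$ by \eqref{Eq:match} and the choice of $B_i$. For almost every $x$ we have $f^i(x|\eta_i)=f(x|\eta_i)\to f(x|0)$, and by the Borel-Cantelli lemma \eqref{Eq:pointwise} holds for all large $i$. So the density is continuous in $\theta$ for almost every $x$. On the remaining null set we redefine it to be $1$.

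It remains to verify \eqref{Eq:C1}. For two points in the same $B_i$, it follows from the convexity of $B_i$ and the uniform continuity of $D^g$ on $K$. Next, for $\theta\in B_i$, both $|\theta-\eta_i|$ and $\|\psi^g_\theta-\psi_{\eta_i}\|$ are $O(|\eta_i|/i)$. Differentiability of the host at $0$ then gives
\[
\psi^g_\theta=\psi_0+\theta\cdot D_0+o(|\theta|)\qquad\text{as }\theta\to0\text{ in }K.
\]
Two distinct points $\theta,\theta'\in K$ that are not in the same ball satisfy $|\theta-\theta'|\ge\frac12\max(|\theta|,|\theta'|)$. For such points, therefore,
\[
\psi^g_{\theta'}-\psi^g_\theta-(\theta'-\theta)\cdot D^g_\theta=(\theta'-\theta)\cdot(D_0-D^g_\theta)+o(|\theta|+|\theta'|)=o(|\theta'-\theta|).
\]
So $g$ is a piece.

Let $A=\{0\}\cup B_1\cup B_3\cup\cdots$. The subspaces $B_1\cup B_3\cup\cdots\cup B_{2n-1}$ have rank at most $r$ and converge to $A$, so $v(g|A)\le r$ by Lemma~\ref{L:rank}(d). The subspaces $A\cup B_{2n}$ have rank at least $r'$ and also converge to $A$, so $v(g|A)\ge r'$. This contradicts $r<r'$.
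\end{proof}

Let $\T$ be the Dedekind-MacNeille completion of the set of ranks. It is a totally ordered set in which every subset has a supremum and an infimum. Each $z\in\T$ is both the supremum of the ranks $\le z$ and the infimum of the ranks $\ge z$. We give $\T$ the order topology.

\begin{lemma}\label{L:local}
There is a function $u$ from types to $\T$, continuous on each $\mathcal T_M$, such that for every piece
\begin{equation}\label{Eq:local}
C(a)=\argmax_{\theta\in\Theta_a}u(\tau(a,\theta)).
\end{equation}
If $a$ is atomless, the maximum equals $v(a)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:choice}(b) it suffices to consider standard pieces. In dimension $0$, all standard one-point pieces of a given type are isomorphic by (F1), and we let $u$ be their common rank.

Let $M\ge1$ and $\tau\in\mathcal T_M$. Let $V_\delta(\tau)$ be the set of ranks of those balls whose types all lie at distance less than $\delta$ from $\tau$. This set is nonempty, because every point of a block has balls of the block inside each of its neighbourhoods. Put
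\[
u^-(\tau)=\sup_{\delta>0}\inf V_\delta(\tau),\qquad u^+(\tau)=\inf_{\delta>0}\sup V_\delta(\tau).
\]
The sets $V_\delta(\tau)$ are nested, so $u^-\le u^+$.

Suppose that $z=u^-(\tau)<u^+(\tau)=z'$. We find ranks $r<r'$ such that every $V_\delta(\tau)$ contains a rank $\le r$ and a rank $\ge r'$, which contradicts Lemma~\ref{L:glue}. If two ranks lie strictly between $z$ and $z'$, they serve. Otherwise there is a $y>z$ with no rank strictly between $z$ and $y$. Then $z$, as the infimum of the ranks $\ge z$, is itself a rank, and $\inf V_\delta(\tau)\le z$ forces $V_\delta(\tau)$ to contain a rank $\le z$. The symmetric argument applies to $z'$, so $r=z$ and $r'=z'$ serve.

Let $u=u^-=u^+$. If $\tau'$ is within $\delta/2$ of $\tau$, then $V_{\delta/2}(\tau')\subseteq V_\delta(\tau)$, and so
\[
\inf V_\delta(\tau)\le u(\tau')\le\sup V_\delta(\tau).
\]
Hence $u$ is continuous.

Now fix $a$ and $\theta$, and let $\tau=\tau(a,\theta)$. We must show that $u(\tau)\le v(a)$, with equality exactly when $\theta\in C(a)$. In dimension $0$ this is Lemma~\ref{L:rank}(c), so let $M\ge1$. Small balls of $a$ near $\theta$ have rank at most $v(a)$, which gives $u^-(\tau)\le v(a)$.

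If $\theta\notin C(a)$, then, as $C(a)$ is closed, some subspace $K$ contains $\theta$ and misses $C(a)$. The inequality just proved, applied to $a|K$, gives $u(\tau)\le v(a|K)<v(a)$.

If $\theta\in C(a)$, suppose that $\sup V_\delta(\tau)<v(a)$ for some $\delta$. Choose a rank $r$ with $\sup V_\delta(\tau)\le r<v(a)$. Choose balls $B_i\subseteq\Theta_a$ that converge to $\{\theta\}$ and whose types are within $\delta$ of $\tau$. Each finite union of them has rank at most $r$. By Lemma~\ref{L:rank}(d), so has the subspace $\{\theta\}\cup\bigcup_iB_i$. But this subspace meets $C(a)$, so its rank is $v(a)$, a contradiction. Hence $u^+(\tau)\ge v(a)$.
\end{proof}

Lemma~\ref{L:local} uses only Axioms 1--4. Every estimator satisfying them judges a hypothesis by its prior density, its likelihood and the law of its score, and by nothing else.

We record two symmetries of $u$. By Lemma~\ref{L:local}, if $a$ is atomless and subspaces $K_n$ converge to $\{\theta\}$, then
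\begin{equation}\label{Eq:shrink}
v(a|K_n)\to u(\tau(a,\theta)).
\end{equation}
For a score law $\mu$ with covariance $\Sigma$, let $\mu^\circ$ be its image under $\Sigma^{-1/2}$. The reparameterisation $\theta\mapsto\Sigma^{1/2}\theta$ preserves ranks, so \eqref{Eq:shrink} gives
\begin{equation}\label{Eq:standardise}
u(p,l,\mu)=u\bigl(p/\sqrt{|\Sigma|},\,l,\,\mu^\circ\bigr).
\end{equation}
Next, for $y=(y_1,y_2)\in\R^2$, multiply $h$ by $e^{y_1}$ and $\ell$ by $e^{y_2}$ in every piece. By Lemma~\ref{L:choice}(b) this preserves all comparisons between pieces. It therefore induces an order automorphism of the ranks, which extends uniquely to an order automorphism $\sigma_y$ of $\T$. By \eqref{Eq:shrink},
\begin{equation}\label{Eq:scale}
u(e^{y_1}p,e^{y_2}l,\mu)=\sigma_y\,u(p,l,\mu).
\end{equation}

Let $\gamma_M$ be the standard normal law on $\R^M$, with $\gamma_0$ the point mass.

\begin{lemma}\label{L:normal}
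If CNP holds, there are real numbers $\beta$ and $(k_M)_{M\in\mathcal D}$ and a continuous, strictly increasing $H:\R\to\T$ such that for all $M\in\mathcal D$ and all $p,l>0$,
\[
u(p,l,\gamma_M)=H(\log l+\beta\log p-k_M).
\]
\end{lemma}

\begin{proof}
Put $G_M(y)=u(e^{y_1},e^{y_2},\gamma_M)$. Fix a positive $M_0\in\mathcal D$ and write $G=G_{M_0}$. By \eqref{Eq:scale}, $G(y)\ge G(y')$ if and only if $G(y-y')\ge G(0)$.

The set $Z=\{y:G(y)=G(0)\}$ is thus a closed subgroup of $\R^2$. If $G(y)>G(0)$ then $G(2y)>G(y)>G(0)$, and likewise with $<$. So $Z$ is closed under halving, and is a linear subspace. Its complement is the disjoint union of the open sets $P=\{y:G(y)>G(0)\}$ and $-P$, so it is empty or disconnected. Hence either $Z=\R^2$, or $Z$ is a line and $P$ is a half-plane. In both cases there is an $\alpha\in\R^2$ such that
\[
G(y)\ge G(y')\iff\alpha\cdot y\ge\alpha\cdot y'.
\]

Consider the normal problem with $m(\theta)=\theta$ on the unit ball of $\R^{M_0}$, and a sample with mean $\bar x$. All its scores are normal, with the same covariance. By \eqref{Eq:local} and \eqref{Eq:standardise}, the estimate is the set of maximisers of $-\alpha_2|\theta-\bar x|^2$. If $\alpha_2=0$ this is the whole ball, and if $\alpha_2<0$ it lies on the boundary sphere. Either contradicts CNP at $\theta=0$. So $\alpha_2>0$. Put $\beta=\alpha_1/\alpha_2$ and $H(t)=G(0,t)$. Then $H$ is continuous and strictly increasing, and
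\begin{equation}\label{Eq:H}
\sigma_yH(t)=G(y_1,y_2+t)=H(t+\beta y_1+y_2).
\end{equation}

The range $O$ of $H$ is connected, so it is an interval of $\T$. It equals the range of $G$, and every $\sigma_y$ maps it onto itself. Suppose that $G_M(0)\notin O$ for some $M\in\mathcal D$. Then $G_M(0)$ lies above all of $O$ or below all of $O$, and every $G_M(y)=\sigma_yG_M(0)$ lies on the same side. Take a normal problem with one block of dimension $M_0$ and one of dimension $M$, mapped by $m$ into disjoint affine subspaces. The estimate then lies in the same block for all samples, which contradicts CNP at the points of the other block.

So $G_M(0)=H(-k_M)$ for some real $k_M$, and \eqref{Eq:H} completes the proof.
\end{proof}

For a type $\tau=(p,l,\mu)\in\mathcal T_M$ in which $\mu$ has covariance $\Sigma$, put
\[
S(\tau)\defeq\log l+\beta\log\frac{p}{\sqrt{|\Sigma|}}-k_M.
\]
This is continuous on $\mathcal T_M$.

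\begin{lemma}\label{L:CLT}
If CNP and Lemma~\ref{L:choice}(d) hold, then $u(\tau)=H(S(\tau))$ for every type $\tau$.
\end{lemma}

\begin{proof}
For $M=0$ this is Lemma~\ref{L:normal}. Let $M\ge1$, and let $a=(h,\ell,E)$ be a piece on a pure space of dimension $M$. For $n$ a power of $2$, put $a_n=(n^{M/2}h,\ell,E^n)$. By Lemma~\ref{L:choice}(b) and (d), $C(a_n)=C(a)$.

If $\tau(a,\theta)=(p,l,\mu)$, the score law of $a_n$ at $\theta$ is the convolution power $\mu^{*n}$, whose covariance is $n\Sigma$. By the central limit theorem and (F4), $(\mu^{*n})^\circ\to\gamma_M$ in $W_2$. So \eqref{Eq:standardise}, the continuity of $u$ and Lemma~\ref{L:normal} give
\[
u(\tau(a_n,\theta))=u\bigl(p/\sqrt{|\Sigma|},\,l,\,(\mu^{*n})^\circ\bigr)\longrightarrow H(S(\tau(a,\theta))).
\]
If $S(\tau(a,\theta))>S(\tau(a,\theta'))$, it follows that $u(\tau(a_n,\theta))>u(\tau(a_n,\theta'))$ for large $n$. Then $\theta'\notin C(a_n)=C(a)$. We have shown that
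\begin{equation}\label{Eq:inclusion}
C(a)\subseteq\argmax_\theta S(\tau(a,\theta)).
\end{equation}

Now let $\tau,\tau'\in\mathcal T_M$ satisfy $S(\tau)>S(\tau')$. Realise them at points $\theta$ and $\theta'$ of standard pieces $b$ and $b'$, and take subspaces $K_n\to\{\theta\}$ and $K'_n\to\{\theta'\}$. For large $n$, every value of $S$ on $K_n$ exceeds every value on $K_n'$. Applying \eqref{Eq:inclusion} to $(b|K_n)\sqcup(b'|K'_n)$ gives $v(b|K_n)>v(b'|K_n')$. By \eqref{Eq:shrink}, $u(\tau)\ge u(\tau')$.

Comparing $\tau$ in this way with types whose score law is $\gamma_M$, we get
\[
H(S(\tau)-\epsilon)\le u(\tau)\le H(S(\tau)+\epsilon)
\]
for every $\epsilon>0$. The lemma follows from the continuity of $H$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{T:main} and~\ref{T:WF}]
Let $\est$ satisfy Axioms 1--5 and either ISR or ISU, and take $C$ as in Lemma~\ref{L:choice}, with property (d). By Lemmas~\ref{L:choice}(a), \ref{L:local} and~\ref{L:CLT}, $\est(h,E;x)$ is the set of maximisers of
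\[
H\bigl(S(h(\theta),f(x|\theta),\mu_\theta)\bigr).
\]
Since $H$ is strictly increasing, $\est=\est_{\beta,k}$.

Under ISU, $C$ depends on $h$ and $\ell$ only through $h\ell$. Replacing $(h,\ell)$ by $(eh,\ell/e)$ in a piece therefore leaves its rank unchanged, so $\sigma_{(1,-1)}$ is the identity. By \eqref{Eq:H}, $\beta=1$.

The converse statements are proved next.
\end{proof}

\subsection{Feasibility and necessity}

\subsubsection{Feasibility}\label{S:feasibility}

The criterion in \eqref{Eq:family} is continuous on the compact space $\Theta$, so $\est_{\beta,k}$ is an estimator. Restriction to a subspace changes the criterion only by a constant. This gives IIA and, with continuity, CPS. Under a reparameterisation, $h$ and $\sqrt{|I_\theta|}$ acquire the same Jacobian factor, which gives IRP.

If $T$ is sufficient, then $g\mapsto\sqrt c\,(g\circ T)$ is a linear isometry from $L^2(\nu')$ into $L^2(\nu)$ that takes $\psi'_\theta$ to $\psi_\theta$. So $I_\theta=I'_\theta$, and ISS follows.

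Passing from $E$ to $E^*$ or to $E^2$ multiplies $I_\theta$ by $\frac32$ or by $2$. On a pure space this changes the Fisher term by a constant, which gives ISR. For $\beta=1$ the prior and the observed likelihood enter only through their product, so ISU holds as well.

In a normal problem with $n$ observations, the criterion is $-\frac n2|\bar x-m(\theta)|^2+O(\log n)$, uniformly in $\theta$ and up to a term independent of $\theta$. Since $m$ is a continuous injection on a compact space, the law of large numbers gives CNP.

\subsubsection{Necessity of each axiom}

No axiom can be dropped from Theorem~\ref{T:main}. With all dimensions permitted, each estimator below lies outside the family \eqref{Eq:family} and satisfies the five axioms other than the one named. The verifications are as above.

\begin{description}
\item[IRP:] Maximise the posterior density $h(\theta)f(x|\theta)$.

\item[ISS:] Maximise $\log f(x|\theta)+P_\theta(x(1)>0)$, where $x(1)$ is the first coordinate of the observation. The added term is the same for $E$, $E^n$ and $E^*$. In the problem $N(\theta,1)$ on $[-1,1]$, the estimate at $x=0$ changes sign if the observation is recorded as $-x$.

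\item[IIA:] Return $\{\theta:f(x|\theta)\ge\frac12\max_{\theta'}f(x|\theta')\}$.

\item[CPS:] Among the ML estimates, return those that maximise $h/\sqrt{|I_\theta|}$. Take $N(\theta,1)$ on $[-2,-1]\cup[1,2]$, with $x=0$ and $h(1)>h(-1)$. The estimate is $1$, whereas on each subspace $[-2,-1]\cup[1+\epsilon,2]$ it is $-1$.

\item[CNP:] Return all of $\Theta$.

\item[ISR:] Maximise $\log f(x|\theta)+W_2(\mu_\theta^\circ,\gamma_{M(\theta)})$. This satisfies IRP because a reparameterisation changes $\mu_\theta^\circ$ only by an orthogonal map. It ignores the prior, so within the family it would have $\beta=0$, and would equal ML on pure spaces. However, it strictly prefers a logistic location model to a normal one with the same maximised likelihood.
\end{description}

\section{Choosing within the family}\label{S:beta}

From here on all dimensions are permitted. We show that $\beta=1$ can also be reached without any Bayesian axiom, through two classical tests of consistency.

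The \emph{point-null problem} has observations $N(\theta,1)$ and two blocks, the point $\{0\}$ and the interval $[-1,1]$. Each has prior probability $\frac12$, and the prior is uniform on the interval. An estimator \emph{detects the null} if, when the data are $N(0,1)$, the probability that it returns just the point block tends to $1$.

The \emph{Neyman-Scott problem} \cite{NS1948} has independent observations $x_{ij}\sim N(m_i,\sigma^2)$ for $i\le n$ and $j=1,2$. We take the uniform prior on $(m,\sigma)\in[-n,n]^n\times[\sigma_0,\sigma_1]$, where $0<\sigma_0<\sigma_1$. The true means form a bounded sequence, and the true value $\sigma_*$ lies in $(\sigma_0,\sigma_1)$. That WF can be consistent for this problem was found by Dowe and Wallace \cite{DW1997}. The choice of prior matters \cite{BrandNS}.

\begin{thm}\label{T:beta}
Let $\est$ satisfy the axioms of Theorem~\ref{T:main}, so that $\est=\est_{\beta,k}$. Then $\est$ detects the null if and only if $\beta>0$. Moreover, the following are equivalent.
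\begin{enumerate}
\item $\beta=1$, so that $\est$ is WF on every pure space.
\item $\est$ is MAP on every finite parameter space.
\item $\est$ estimates $\sigma_*$ consistently in the Neyman-Scott problem.
\end{enumerate}
\end{thm}

\begin{proof}
In the point-null problem with $|\bar x|\le1$, the maximum of the criterion over the interval exceeds its value at the point by
\[
\tfrac12n\bar x^2-\tfrac\beta2\log n+\text{const}.
\]
Under the null, $n\bar x^2$ has the $\chi^2_1$ distribution for every $n$. This gives the first claim.

On a finite space the estimator maximises $f(x|\theta)h(\theta)^\beta$, which is MAP if $\beta=1$. If $\beta\ne1$, choose $q,r>0$ with $rq>1>rq^\beta$. On a two-point problem with prior ratio $q$ and observed likelihood ratio $r$, the estimator differs from MAP.

In the Neyman-Scott problem, $\sqrt{|I_\theta|}$ is proportional to $\sigma^{-(n+1)}$. With probability tending to $1$, every pair mean $\bar x_i$ lies in $[-n,n]$. In that case $m_i$ is estimated by $\bar x_i$, and the estimate of $\sigma$ maximises
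\[
-\left(2-\beta\,\frac{n+1}{n}\right)\log\sigma-\frac{1}{2n\sigma^2}\sum_{i,j}(x_{ij}-\bar x_i)^2.
\]
This converges in probability, uniformly on $[\sigma_0,\sigma_1]$, to $-(2-\beta)\log\sigma-\sigma_*^2/(2\sigma^2)$. The derivative of the limit is $(\sigma_*^2-(2-\beta)\sigma^2)/\sigma^3$. So the limit has a unique maximiser on the interval, the estimate converges to it, and it equals $\sigma_*$ if and only if $\beta=1$.
\end{proof}

This also explains why ISR is imposed only on pure spaces. Replacing $E$ by $E^*$ adds $-\frac{\beta M}{2}\log\frac32$ to the criterion on a block of dimension $M$, apart from a common constant. If $\beta\ne0$, the prior can be chosen to make two blocks of different dimensions tie, and this term breaks the tie. Imposing ISR on all spaces therefore forces $\beta=0$, and the null is then not detected. The same argument with $E^2$ shows that no estimator satisfies Axioms 1--5 together with both parts of ISU on all spaces.

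\section{Singular problems}

Call a problem \emph{singular} if it meets all the conditions of Section~\ref{S:problems} except that $I_\theta$ is singular for some $\theta$. A basic example is the normal mixture
\begin{equation}\label{Eq:mixture}
(1-w)N(0,1)+wN(m,1),\qquad(w,m)\in[\tfrac14,\tfrac34]\times[0,1].
\end{equation}
Its two partial derivatives are linearly independent for $m>0$, while the derivative in $w$ vanishes at $m=0$. The WF criterion is infinite there, and one might hope to repair it while keeping the axioms. Our last theorem shows that this cannot be done.

\begin{thm}\label{T:singular}
Let $\est$ be defined also on singular problems. Suppose that it satisfies IIA on all problems, and the remaining axioms of Theorem~\ref{T:main} or of Theorem~\ref{T:WF} on nonsingular ones. If $\est$ detects the null, then in the mixture \eqref{Eq:mixture} every estimate has $m=0$, for every prior and every sample. In particular, no such estimator both detects the null and is consistent for the mixture.
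\end{thm}

\begin{proof}
On nonsingular problems $\est=\est_{\beta,k}$, and $\beta>0$ by Theorem~\ref{T:beta}. Fix a prior and a sample for \eqref{Eq:mixture}, and suppose that the estimate contains a point $(w_0,m_0)$ with $m_0>0$.

For $0<\epsilon<m_0$, the restriction of the problem to $m\ge\epsilon$ is nonsingular. By IIA, $(w_0,m_0)$ maximises the criterion \eqref{Eq:family} on this subspace. As $\epsilon$ is arbitrary, the criterion is bounded above on $m>0$.

However, the prior and the likelihood are bounded away from zero, while $|I_\theta|\to0$ as $m\to0$. Since $\beta>0$, the criterion tends to infinity, a contradiction.
\end{proof}

\end{document}
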